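# Optimal Interval Aggregation of Credal Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal classifier reports a set of class distributions, and its decisions are reliable when the true conditional distribution lies near that set. Interval Deep Evidential Classification (IDEC) calibrates such a set against a reference model, but leaves open how to obtain a reference close to the truth. We study this problem using ordinary class labels, without assuming that any model is correct. From $M$ candidate classifiers and $n$ observations, an explicit procedure constructs an IDEC interval of width $d$. Its expected total variation distance from the truth is at most $1+1/(1+d)$ times that of the best candidate, plus $2\sqrt{\log M/n}$. The factor is optimal for every $d$, even among procedures whose widths vary with the input or the class. Selecting one of the candidates cannot give a factor below two at any width. The guarantee extends to arbitrary credal references. An additional logarithmic width $\sigma$ reduces the remainder to order $\log M/(n\sigma)$, which is also optimal. Finally, we characterise the attainable factors for all bounded, uniformly continuous discrepancies that satisfy the data processing inequality.

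## 1 Introduction

Credal classifiers express doubt about a probabilistic model by returning several class distributions at each input. Caprio, Manchingal and Cuzzolin (2025) obtain these distributions by perturbing one predictive vector multiplicatively, and they calibrate the width $d$ of the perturbation against a reference model. Their bound on true label coverage contains the term $\mathbb E[b_{\mathrm{ref}}(X)]$, the expected distance from the true conditional distribution to the reference. Their conclusion asks how references should be selected and assessed so that this bound is informative.

The difficulty is that this term cannot be estimated from one label per input without further assumptions. Two populations may produce indistinguishable samples while ranking two references in opposite orders.

We show that one can nevertheless compete with the best reference, and we determine the price. For precise candidates $f_1,\ldots,f_M$ and true class probabilities $\pi^\star$, we construct an interval $\widehat{\mathcal K}$ of width $d$ with
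$$
\mathbb E\operatorname{dist}\bigl(\pi^\star(X),\widehat{\mathcal K}(X)\bigr)
\le\Bigl(1+\frac1{1+d}\Bigr)\min_i\mathbb E\operatorname{TV}\bigl(\pi^\star(X),f_i(X)\bigr)+2\sqrt{\frac{\log M}{n}} .
$$
The bound holds for every population and every number of classes, and no smaller factor is possible. Imprecision thus has an exact statistical value: width $d$ divides by $1+d$ the worst case excess error caused by not knowing which model is best.

**Learning under Misspecification and Related Approaches.** The closest results concern precise density estimation in total variation. Minimum distance selection attains three times the error of the best candidate (Yatracos, 1985; Devroye and Lugosi, 2001). Bousquet, Kane and Moran (2019) attain the factor two by leaving the candidate list, matching a lower bound of Chan et al. (2014). Bousquet et al. (2021) attain it with a sample size that is optimal up to logarithmic factors. These results correspond to a single input and $d=0$. On finite domains, our analysis recovers them without the logarithmic losses.

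Chen et al. (2025) study a one-sided relative of the IDEC error for language models. They analyse tournament selection and obtain rates that improve with the logarithm of the permitted likelihood ratio. To our knowledge, the optimal approximation factor at positive width has not been determined.

In imprecise probabilistic machine learning, conformal guarantees for class distributions rely on distribution-valued labels (Javanmardi et al., 2024; Caprio, Stutz, Li and Doucet, 2025) or on a teacher model (Huang et al., 2025). Mortier et al. (2023) use ordinary labels to test whether a set contains a calibrated classifier, which need not be close to the truth. Barber (2020) establishes limits on distribution-free inference for conditional probabilities, and our lower bounds use her device of a large input space.

Our algorithm belongs to the defensive forecasting tradition (Vovk et al., 2005), in which forecasts are made to pass prescribed tests. Related ideas underlie outcome indistinguishability (Dwork et al., 2021). We use the fixed point scheme of Gordon et al. (2008), replacing exact fixed points by iterates as in Zhang et al. (2024). The main new ingredient is an inequality showing that one bounded test per reference suffices, with the optimal constant.

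**Contributions and structure of the paper.**

- **Aggregation of credal references.** We give an explicit procedure that competes with any finite collection of credal classifiers (Theorem 3.3).
- **Matching lower bounds.** We show that its factor, radius and remainder cannot be improved in general, and that selection is strictly weaker (Theorem 4.1).
- **Other geometries.** We characterise the attainable guarantees for general discrepancies (Theorem 5.1). For $\alpha$-divergences with $0<\alpha<1$, the optimal factor is $1/\alpha$.

Section 2 fixes notation, Sections 3–5 present the results, and Section 6 discusses their scope. Appendix A contains the proofs.

## 2 Background

### 2.1 Intervals of Measures

Let $\Delta^{k-1}$ be the simplex on $k\ge2$ labels. A credal set is a nonempty compact convex subset of it. We write $\operatorname{dist}$ for total variation distance to a set, and logarithms are natural. The interval of measures with centre $\pi$ and radius $\rho=\log(1+d)$ is
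$$
\mathcal K_\rho(\pi)=\{p\in\Delta^{k-1}:\ t\pi\le p\le e^\rho t\pi\ \text{ for some }t\in[e^{-\rho},1]\}
$$
(DeRobertis and Hartigan, 1981). This is the credal set used by IDEC. We put $\mathcal K_\infty(\pi)=\Delta^{k-1}$ and
$$
\delta_\rho(q,\pi)=\operatorname{dist}(q,\mathcal K_\rho(\pi)).
$$
The *diameter* of a credal set $\mathcal P$ is the least $\rho$ such that $\mathcal P\subseteq\mathcal K_\rho(f)$ for all $f\in\mathcal P$. An interval of radius $\rho$ has diameter at most $2\rho$.

Define $L(t)=\sum_y(t\pi_y-q_y)_+$ and $U(u)=\sum_y(q_y-u\pi_y)_+$. For $0<t\le1\le u$, the distance from $q$ to $\{p\in\Delta^{k-1}:t\pi\le p\le u\pi\}$ equals $\max\{L(t),U(u)\}$. This is the projection lemma in Appendix A of Caprio, Manchingal and Cuzzolin (2025), whose proof also applies when $\pi$ has zero entries. Hence
$$
\delta_\rho(q,\pi)=\min_{e^{-\rho}\le t\le1}\max\{L(t),U(e^\rho t)\}. \tag{1}
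$$
The function $L$ is nondecreasing, $U$ is nonincreasing, and $L(1)=U(1)$. By continuity, some $\lambda\in[e^{-\rho},1]$ satisfies
$$
L(\lambda)=U(e^\rho\lambda)=\delta_\rho(q,\pi).
$$
We call it a *balancing scale* for $\delta_\rho(q,\pi)$.

### 2.2 References and their True Errors

We observe independent copies $(X_1,Y_1),\ldots,(X_n,Y_n)$ of a test pair $(X,Y)$, whose conditional class probabilities are $\pi^\star(X)$. We are given $M\ge2$ measurable credal classifiers $\mathcal P_1,\ldots,\mathcal P_M$, fitted on other data. Their true errors are
$$
b_i=\mathbb E\operatorname{dist}\bigl(\pi^\star(X),\mathcal P_i(X)\bigr).
$$
A reference is *precise* if $\mathcal P_i(x)=\{f_i(x)\}$. Unless stated otherwise, expectations cover the sample, the randomness of the procedure and the test input.

## 3 Interval Aggregation

### 3.1 Changing the Centre of an Interval

A small movement of the centre can move an interval by about $1+d$ times as much. An argument based on the triangle inequality therefore deteriorates as the width grows. The next lemma charges a change of centre to a term that is linear in the true distribution, and that can be estimated from one label.

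**Lemma 3.1 (Change of Centre).** *Let $f,\pi\in\Delta^{k-1}$ with $\pi>0$, let $\tau\ge0$, and let $\lambda$ be a balancing scale for $\delta_\tau(f,\pi)$. Put*
$$
g_y=\Bigl(1-\frac{e^\tau\lambda\pi_y}{f_y}\Bigr)_+\in[0,1],
$$
*with $g_y=0$ when $f_y=0$. For every $q\in\Delta^{k-1}$, $\rho\in[0,\infty]$ and $\kappa\in[0,\tau]$,*
$$
\delta_{\rho+\tau}(q,\pi)\le\delta_\rho(q,f)+\langle q,g\rangle, \tag{2}
$$
$$
\langle\pi,g\rangle\le e^{\kappa-\tau}\delta_\kappa(f,\pi). \tag{3}
$$

Fix $s,\sigma\ge0$. The parameter $s$ will reduce the approximation factor, and $\sigma$ will reduce the sampling error. Given a credal set $\mathcal P$ and a centre $\pi>0$, choose $f\in\mathcal P$ minimising $\delta_{\sigma/2}(f,\pi)$, and call the minimum $\xi$. Since $\operatorname{TV}(p',p)=\max_{\varphi\in[0,1]^k}\langle p'-p,\varphi\rangle$, the minimax theorem gives $\varphi\in[0,1]^k$ with
$$
\langle\pi'-p,\varphi\rangle\ge\xi\qquad\text{for all }\pi'\in\mathcal K_{\sigma/2}(\pi),\ p\in\mathcal P. \tag{4}
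$$
Take $g$ from Lemma 3.1 with $\tau=s+\sigma$, and define the *test*
$$
\psi(\mathcal P,\pi)=g-e^{-s}\varphi\in[-1,1]^k.
$$
Ties in these choices are broken lexicographically, so that the test is measurable.

**Proposition 3.2 (One Test for Each Reference).** *For all $q\in\Delta^{k-1}$, $\rho\in[0,\infty]$ and $\pi'\in\mathcal K_{\sigma/2}(\pi)$,*
$$
\delta_{\rho+s+\sigma}(q,\pi)\le\max_{f\in\mathcal P}\delta_\rho(q,f)+e^{-s}\operatorname{dist}(q,\mathcal P)+\langle q-\pi',\psi(\mathcal P,\pi)\rangle .
$$

### 3.2 Algorithm in the Interval Setting

It remains to find a centre at which no test has a large expectation. Each reference proposes a correction of the current centre,
$$
r_i(x,\pi)_y=\frac{\pi_ye^{\eta\psi_y}}{\sum_z\pi_ze^{\eta\psi_z}},\qquad \psi=\psi(\mathcal P_i(x),\pi).
$$
For weights $w\in\Delta^{M-1}$ and an input $x$, define positive vectors $\pi^j=\pi^j(w,x)$ by
$$
\pi^1=(1/k,\ldots,1/k),\qquad \pi^{j+1}=\sum_iw_i\,r_i(x,\pi^j). \tag{5}
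$$
Set $J=\lceil n\log k/\log M\rceil$ and
$$
R_n(\sigma)=\min\Bigl\{2\sqrt{\frac{\log M}n},\ \frac{8\log M}{n\sigma}\Bigr\},
$$
where the second term is infinite at $\sigma=0$. We take $\eta=2\sqrt{\log M/n}$ if the first term attains the minimum, and $\eta=\sigma/4$ otherwise.

**Algorithm 1: Interval Aggregation**

1. Let $w^1$ be uniform on the references.
2. For $t=1,\ldots,n$, compute $\pi^j=\pi^j(w^t,X_t)$ for $j\le J$, and set
$$
G_{t,i}=\frac1J\sum_{j=1}^J\log\frac{r_i(X_t,\pi^j)_{Y_t}}{\pi^j_{Y_t}},\qquad w_i^{t+1}\propto w^t_ie^{G_{t,i}}.
$$
3. Draw $\hat t\in\{1,\ldots,n\}$ and $\hat\jmath\in\{1,\ldots,J\}$ independently and uniformly.
4. Return the centre $\hat\pi(x)=\pi^{\hat\jmath}(w^{\hat t},x)$.

The indices are drawn once, so the fitted centre is a deterministic function of the input. For finitely generated references and for intervals, a test requires one linear programme and one sort. Fitting uses $nJM$ tests, and a prediction uses at most $JM$.

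### 3.3 Approximation of the True Class Probabilities

**Theorem 3.3 (Interval Aggregation).** *For every distribution of $(X,Y)$, the output of Algorithm 1 has the following properties.*

*(i) If $\rho_0$ is measurable and every $\mathcal P_i(x)$ has diameter at most $\rho_0(x)$, then*
$$
\mathbb E\,\delta_{\rho_0(X)+s+\sigma}\bigl(\pi^\star(X),\hat\pi(X)\bigr)\le(1+e^{-s})\min_ib_i+R_n(\sigma). \tag{6}
$$

*(ii) If the references are precise, then for every $i$ and every measurable radius $\rho(\cdot)\ge0$,*
$$
\mathbb E\,\delta_{\rho(X)+s+\sigma}\bigl(\pi^\star(X),\hat\pi(X)\bigr)\le\mathbb E\,\delta_{\rho(X)}\bigl(\pi^\star(X),f_i(X)\bigr)+e^{-s}b_i+R_n(\sigma).
$$

The inequality in the introduction is (6) with $\rho_0=\sigma=0$ and $e^s=1+d$. Part (ii) says that a single centre competes with every candidate at all radii simultaneously.

Suppose that the candidates are themselves IDEC intervals of radius $\rho$, and take $\sigma=0$. Part (i) gives the factor $1+e^{-s}$ at radius $2\rho+s$. Part (ii), applied to their centres, gives the factor one at radius $\rho+s$, with an additive cost of at most $e^{-s}$.

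**Corollary 3.4 (Decisions and Regions).** *Let $\widehat{\mathcal K}(x)=\mathcal K_{\rho_0(x)+s+\sigma}(\hat\pi(x))$, and let $B$ be the right side of (6). Then*
$$
\mathbb E\max_{\ell\in[0,1]^k}\Bigl\{\langle\pi^\star(X),\ell\rangle-\max_{p\in\widehat{\mathcal K}(X)}\langle p,\ell\rangle\Bigr\}\le B .
$$
*If a region $\widehat R(x)$ has probability at least $1-\gamma$ under every member of $\widehat{\mathcal K}(x)$, then*
$$
\mathbb E\Bigl[1-\gamma-\sum_{y\in\widehat R(X)}\pi^\star_y(X)\Bigr]_+\le B .
$$

The second inequality bounds the average shortfall of conditional coverage. Overcoverage at some inputs cannot compensate for undercoverage at others.

**Corollary 3.5 (The Precise Case).** *Let the references be precise and let $s=\sigma=0$. Let $\bar\pi(x)$ be the average of $\pi^j(w^t,x)$ over $t\le n$ and $j\le J$. With probability at least $1-\beta$ over the sample,*
$$
\mathbb E_X\operatorname{TV}\bigl(\pi^\star(X),\bar\pi(X)\bigr)\le2\min_ib_i+2\sqrt{\frac{\log M}n}+\sqrt{\frac{8\log(1/\beta)}n}.
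$$

With a single input, this is density estimation with factor two and additive error $\epsilon$ from $O(\epsilon^{-2}\log(M/\beta))$ observations.

## 4 Limitations of Learning from Class Labels

In this section the input space is $\mathbb N$. A procedure knows the candidates and may be randomised. Its *error* is the expected distance from $\pi^\star(X)$ to the set it returns.

**Theorem 4.1 (Optimality).**

*(i) The factor. For every $k\ge2$ there are $k$ precise references on $k$ labels with the following property. Suppose that a procedure, with any sample size, returns a subset of an interval of radius $\hat\rho(X)$. Suppose also that, for every distribution, $\mathbb E\hat\rho(X)\le s$ and the error is at most $c\min_ib_i+a$, where $c,a\ge0$. Then*
$$
c+ka\ge\Bigl(1-\frac1k\Bigr)(1+e^{-s})-\frac s{\log k}.
$$
*In particular, a factor valid for all $k$ and $M$, with a remainder that vanishes as $n\to\infty$, is at least $1+e^{-s}$.*

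*(ii) The radius. Let $0\le s<\rho$. There are two intervals of radius $\rho$ and a constant $a>0$ with the following property. For every $n$, any procedure returning intervals of radius $\rho+s$ has worst case error at least $a$ over distributions with $\min_ib_i=0$. If $s\le\rho-4$, one may take $a=e^{-s}/640$.*

*(iii) The remainder. Let $\rho\ge0$, $M\ge3e^\rho$ and $n\ge1$. There are $M$ precise references for which any procedure returning intervals of radius $\rho$ has worst case error at least $c_0\min\{1,R_n(\rho)\}$ over distributions with $\min_ib_i=0$. Here $c_0>0$ is universal.*

*(iv) Selection. Fix a finite radius. A procedure that centres its interval at one of the precise candidates cannot guarantee a factor below two for all $k$ and $M$ with a vanishing remainder.*

Part (i) allows the width to depend on the sample and on the input. It also covers class-dependent widths, measured by their maximum over classes. Part (ii) shows that the diameter in (6) cannot be replaced by a smaller radius in general. It also shows that the additive cost $e^{-s}$ discussed after Theorem 3.3 has the correct order.

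## 5 Other Credal Geometries

Other credal classifiers use divergence balls in place of intervals (Huang et al., 2025). Call $\mathsf D$ a *discrepancy* if it assigns a value in $[0,1]$ to every pair of distributions on every finite label space, and satisfies two conditions.

- Applying the same Markov kernel to both arguments does not increase $\mathsf D$.
- $\mathsf D$ is uniformly continuous in total variation, with a modulus independent of the label space.

Each $\delta_\rho$ with finite $\rho$ is a discrepancy. The first condition follows from the definition of $\mathcal K_\rho$, and the second from (1).

For discrepancies $\mathsf D,\mathsf D'$ and constants $c,a\ge0$, call $(c,a)$ *attainable* if the following holds. For each $\epsilon>0$ and $M$ there is an $n$ such that, for any input space, finite label space and $M$ precise references, some procedure using $n$ observations satisfies
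$$
\mathbb E\,\mathsf D'\bigl(\pi^\star(X),\hat\pi(X)\bigr)\le c\min_i\mathbb E\,\mathsf D\bigl(\pi^\star(X),f_i(X)\bigr)+a+\epsilon
$$
for every distribution.

**Theorem 5.1 (Characterisation of Attainable Guarantees).** *The pair $(c,a)$ is attainable if and only if*
$$
\mathbb E\,\mathsf D'(Q,\mathbb EQ)\le c\,\mathbb E\,\mathsf D(Q,f)+a \tag{7}
$$
*for every probability vector $f$ and every finitely supported random probability vector $Q$ on a common finite label space. In that case $n=O(\log M)$ suffices, with a constant depending only on $\epsilon$ and $\mathsf D'$.*

If $Q$ describes the true class probabilities among inputs that receive the prediction $f$, then $\mathbb EQ$ is the recalibrated prediction. The unavoidable cost of aggregation therefore equals the largest damage that recalibration can do to a predictor.

**Corollary 5.2 ($\alpha$-Divergences).** *Let $0<\alpha<1$ and $\mathsf D(q,\pi)=\mathsf D'(q,\pi)=1-\sum_yq_y^\alpha\pi_y^{1-\alpha}$. Then $(c,0)$ is attainable if and only if $c\ge1/\alpha$.*

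This discrepancy is a constant multiple of the $\alpha$-divergence. The optimal factor is two for squared Hellinger distance. It is $10/9$ for the value $\alpha=0.9$ used in the comparisons of Caprio, Manchingal and Cuzzolin (2025).

## 6 Discussion and Conclusion

Ordinary labels suffice to build an interval that is nearly as close to the truth as the best of several references, although they may not reveal which reference that is. For precise candidates, the exact price is the factor $1+1/(1+d)$.

The guarantees are relative: they do not certify that the best reference is good. The factor in (6) is proved optimal for precise references and unrestricted $k$. At a fixed positive diameter a smaller constant may be possible. For interval references, Theorem 5.1 characterises that constant but does not evaluate it.

The aggregated centre evaluates all the references, so it is best suited to serve as an offline teacher for a single evidential network. We have not studied it empirically. Two questions remain: whether the number of iterations in (5) can be reduced substantially, and whether the random indices can be removed at positive width without slowing the rate.

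## A Proofs

Throughout, $e_y$ is the point mass at label $y$.

### A.1 Changing the Centre

*Proof of Lemma 3.1.* Write $v=e^\tau\lambda$ and $\xi=\delta_\tau(f,\pi)$. The definitions give
$$
f_y(1-g_y)=\min\{f_y,v\pi_y\},\qquad \langle f,g\rangle=\sum_y(\lambda\pi_y-f_y)_+=\xi .
$$

Inequality (2) is trivial for $\rho=\infty$. Otherwise, let $p\in\mathcal K_\rho(f)$ be closest to $q$, with $tf\le p\le uf$ and $u=e^\rho t$. Put $m_y=\min\{p_y,q_y\}$, so that
$$
\sum_y(q_y-m_y)=\sum_y(p_y-m_y)=\delta_\rho(q,f).
$$
We apply (1) with the scales $t\lambda\le1\le uv$, whose ratio is $e^{\rho+\tau}$.

For the upper scale, we have $m_y(1-g_y)\le uf_y(1-g_y)\le uv\pi_y$. Hence $(q_y-uv\pi_y)_+\le q_y-m_y+m_yg_y$, and
$$
\sum_y(q_y-uv\pi_y)_+\le\delta_\rho(q,f)+\langle m,g\rangle .
$$

For the lower scale, $\lambda\le v$ gives
$$
t\lambda\pi_y=t(\lambda\pi_y-f_y)_++t\min\{f_y,\lambda\pi_y\}\le t(\lambda\pi_y-f_y)_++p_y(1-g_y).
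$$
Since $q_y\ge m_y(1-g_y)$, it follows that
$$
\sum_y(t\lambda\pi_y-q_y)_+\le t\xi+\sum_y(p_y-m_y)(1-g_y)=\delta_\rho(q,f)+\langle m,g\rangle+t\xi-\langle p,g\rangle .
$$
Now $\langle p,g\rangle\ge t\langle f,g\rangle=t\xi$. Both sums are therefore at most $\delta_\rho(q,f)+\langle m,g\rangle$, and $m\le q$ proves (2).

For (3), put $L(t)=\sum_y(t\pi_y-f_y)_+$. Wherever $g_y>0$ we have $\pi_y\le f_y/v$, so
$$
\langle\pi,g\rangle\le\xi/v=e^{-\tau}L(\lambda)/\lambda .
$$
Let $\lambda'\ge e^{-\kappa}$ be a balancing scale for $\delta_\kappa(f,\pi)$. If $\lambda\le\lambda'$, then $L(\lambda)/\lambda\le L(\lambda')/\lambda'$, because $L(t)/t$ is nondecreasing. If $\lambda>\lambda'$, then $L(\lambda)/\lambda\le\delta_\tau(f,\pi)/\lambda'$, and $\delta_\tau\le\delta_\kappa$. In both cases $L(\lambda)/\lambda\le e^\kappa\delta_\kappa(f,\pi)$. ∎

*Proof of Proposition 3.2.* Use the objects $f,\xi,\varphi,g$ that define the test. Since $\pi'\le e^{\sigma/2}\pi$, inequality (3) with $\kappa=\sigma/2$ gives $\langle\pi',g\rangle\le e^{-s}\xi$. Applying (4) to the point of $\mathcal P$ closest to $q$ gives
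$$
\xi\le\langle\pi'-q,\varphi\rangle+\operatorname{dist}(q,\mathcal P).
$$
Therefore
$$
\langle q,g\rangle=\langle q-\pi',g\rangle+\langle\pi',g\rangle\le\langle q-\pi',g-e^{-s}\varphi\rangle+e^{-s}\operatorname{dist}(q,\mathcal P).
$$
Substitution in (2) completes the proof. ∎

### A.2 The Aggregation Guarantee

*Proof of Theorem 3.3.* At round $t$, Hölder's inequality and (5) give
$$
\sum_iw_i^te^{G_{t,i}}
\le\prod_{j=1}^J\Bigl(\sum_iw_i^t\frac{r_i(X_t,\pi^j)_{Y_t}}{\pi^j_{Y_t}}\Bigr)^{1/J}
=\Bigl(\frac{\pi^{J+1}_{Y_t}}{\pi^1_{Y_t}}\Bigr)^{1/J}\le k^{1/J}.
$$
Thus $1\ge w^{n+1}_i\ge M^{-1}k^{-n/J}\exp(\sum_tG_{t,i})$. For every sample and every $i$,
$$
\frac1n\sum_{t=1}^nG_{t,i}\le\frac{\log M}n+\frac{\log k}J\le\varepsilon_n:=\frac{2\log M}n. \tag{8}
$$
Fix $i$, and abbreviate $q=\pi^\star(X)$, $\pi=\hat\pi(X)$, $r=r_i(X,\pi)$ and $\psi=\psi(\mathcal P_i(X),\pi)$. The pair $(X_t,Y_t)$ is independent of $w^t$. Taking expectations in (8) therefore gives
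$$
\mathbb E\langle q,\log(r/\pi)\rangle\le\varepsilon_n. \tag{9}
$$

Suppose first that $\eta=\sqrt{2\varepsilon_n}$. Since $\psi\in[-1,1]^k$, Hoeffding's lemma gives
$$
\log(r_y/\pi_y)\ge\eta\langle e_y-\pi,\psi\rangle-\eta^2/2. \tag{10}
$$
With $\pi'=\pi$, we obtain
$$
\mathbb E\langle q-\pi',\psi\rangle\le\varepsilon_n/\eta+\eta/2=2\sqrt{\log M/n}. \tag{11}
$$
This argument applies to any measurable tests with values in $[-1,1]^k$.

Suppose next that $\eta=\sigma/4$. The entries of $\eta\psi$ differ by at most $\sigma/2$, so $r\in\mathcal K_{\sigma/2}(\pi)$. With $\pi'=r$,
$$
\eta\langle q-\pi',\psi\rangle=\langle q,\log(r/\pi)\rangle-\mathrm{KL}(r\Vert\pi).
$$
Inequality (9) now gives $\mathbb E\langle q-\pi',\psi\rangle\le4\varepsilon_n/\sigma$.

In either case, Proposition 3.2 yields
$$
\mathbb E\,\delta_{\rho(X)+s+\sigma}(q,\pi)\le\mathbb E\max_{f\in\mathcal P_i(X)}\delta_{\rho(X)}(q,f)+e^{-s}b_i+R_n(\sigma).
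$$
For precise references, this is (ii). For (i), take $\rho=\rho_0$. Every $f\in\mathcal P_i(X)$ satisfies $\mathcal P_i(X)\subseteq\mathcal K_{\rho_0(X)}(f)$, so the first term on the right is at most $b_i$. ∎

*Proof of Corollary 3.4.* Compare $\pi^\star(X)$ with its closest point in $\widehat{\mathcal K}(X)$. Their expectations of any $[0,1]$-valued function differ by at most their total variation distance. Apply this to $\ell$ and to the indicator of $\widehat R(X)$, and use (6). ∎

*Proof of Corollary 3.5.* Fix $i$ minimising $b_i$. With $\pi^j=\pi^j(w^t,X_t)$, put
$$
Z_t=\frac1J\sum_j\langle e_{Y_t}-\pi^j,\psi(\mathcal P_i(X_t),\pi^j)\rangle\in[-2,2].
$$
By (8) and (10), $n^{-1}\sum_tZ_t\le2\sqrt{\log M/n}$. Let $\bar Z_t$ be the expectation of $Z_t$ given the earlier observations. The Azuma–Hoeffding inequality gives $n^{-1}\sum_t(\bar Z_t-Z_t)\le\sqrt{8\log(1/\beta)/n}$ with probability at least $1-\beta$. Proposition 3.2 with $\rho=0$ gives
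$$
\frac1J\sum_j\mathbb E_X\operatorname{TV}\bigl(\pi^\star(X),\pi^j(w^t,X)\bigr)\le2b_i+\bar Z_t .
$$
Average over $t$ and use the convexity of total variation. ∎

### A.3 Lower Bounds

**A Common Construction.** Let the references be constant in $x$. Let $\mu_1,\ldots,\mu_M$ be finitely supported laws on the simplex that have the same mean. Draw $I$ uniformly from $\{1,\ldots,M\}$, and then draw $\pi^\star(1),\ldots,\pi^\star(N)$ independently from $\mu_I$. Let the inputs be uniform on $\{1,\ldots,N\}$, and put $Q=\pi^\star(X)$.

Let $\mathcal E$ be the event that $X_1,\ldots,X_n,X$ are distinct. For fixed $n$, its probability tends to one as $N\to\infty$. Given $\mathcal E$, the observed labels are independent draws from the common mean. Hence, given $\mathcal E$, the set returned at $X$ is independent of $(I,Q)$, and $Q$ has law $\mu_I$. Moreover, the average of $\min_ib_i$ over the random population is at most $\mathbb E\operatorname{dist}(Q,\mathcal P_I)$. To bound the error of a procedure from below, it therefore suffices to bound the expected distance from $Q$ to each fixed output.

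*Proof of Theorem 4.1(i).* Let $f_i$ be uniform on the labels other than $i$. Under $\mu_i$, let $Q=f_i$ with probability $1-1/k$, and let $Q=e_i$ otherwise. The mean is uniform, and $\mathbb E\operatorname{TV}(Q,f_I)=1/k$.

Every $p\in\mathcal K_\rho(\pi)$ satisfies $e^{-\rho}\pi\le p\le e^\rho\pi$. Hence $\delta_\rho(f_i,\pi)\ge e^{-\rho}\pi_i$ and $\delta_\rho(e_i,\pi)\ge(1-e^\rho\pi_i)_+$. Averaging over $i$ gives
$$
k\,\mathbb E\,\delta_\rho(Q,\pi)\ge\Bigl(1-\frac1k\Bigr)e^{-\rho}+\Bigl(1-\frac{e^\rho}k\Bigr)_+
\ge\Bigl(1-\frac1k\Bigr)(1+e^{-\rho})-\frac\rho{\log k}=:h(\rho).
$$
The second step uses $\min\{1,e^\rho/k\}\le1/k+\rho/\log k$, which follows from convexity on $[0,\log k]$.

The function $h$ is convex, decreasing and at most two. By Jensen's inequality, the average error is at least $\{h(s)-2\Pr(\mathcal E^c)\}/k$. By assumption it is at most $c/k+a$. Letting $N\to\infty$ proves the inequality. For the last claim, let $n\to\infty$ and then $k\to\infty$. ∎

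*Proof of Theorem 4.1(ii).* Put $E=e^\rho$, and divide $2m$ labels into equal halves $C_1,C_2$. Fix an integer $1\le b<m$. Under $\mu_i$, choose a uniform singleton $A\subseteq C_i$ and, independently, a uniform subset $B$ of size $b$ in the other half. Put
$$
z=\frac1{2(m-1+E)},\qquad z'=\frac1{2(b+(m-b)E)}.
$$
The entries of $Q$ are $Ez$ on $A$, $z$ on the rest of $C_i$, $z'$ on $B$, and $Ez'$ elsewhere. Each half has mass $1/2$, so the mean is uniform. Let $f_i$ be proportional to $z$ on $C_i$ and to $z'$ on the other half. Then $Q$ always belongs to $\mathcal P_i=\mathcal K_\rho(f_i)$.

Fix $\pi$. If $e^{\rho+s}\pi(A)\le\theta\pi(B)$, then every $p\in\mathcal K_{\rho+s}(\pi)$ satisfies $p(A)\le\theta p(B)$. Consequently,
$$
\delta_{\rho+s}(Q,\pi)\ge\frac{Q(A)-\theta Q(B)}{1+\theta}. \tag{12}
$$

First take $b=1$. The pair $(A,B)$ is exchangeable, so (12) holds with $\theta=e^{\rho+s}$ with probability at least $1/2$. As $m\to\infty$, the ratio $Q(A)/Q(B)$ tends to $e^{2\rho}>\theta$. A sufficiently large fixed $m$ gives a positive lower bound independent of $n$.

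Now let $s\le\rho-4$. Choose an even $m\in[E+1,E+3)$ and $b=m/2$. With probability at least $1/2$ we have $\pi(C_I)\le1/2$. Given such an $I$, the events $\pi(A)\le1/m$ and $\pi(B)\ge1/4$ are independent. Each has probability at least $1/2$, by Markov's inequality and by symmetry respectively.

Thus (12) holds with $\theta=4e^s$ with probability at least $1/8$. Here $Q(A)\ge1/8$ and $\theta Q(B)\le2e^{s-\rho}\le1/16$. The expected distance is at least $\frac18\cdot\frac1{16}\cdot\frac1{5e^s}=e^{-s}/640$. ∎

*Proof of Theorem 4.1(iii).* We use $\nu$ inputs of probability $w\le1/\nu$ each. One further input carries the remaining probability, and all references agree there. References are repeated if necessary to reach $M$, and the truth is chosen uniformly among the distinct ones.

Let $\rho\le1/2$. Take $k=2$, $\nu=\lfloor\log_2M\rfloor$,
$$
z=\min\bigl\{1/4,\max\{\rho/2,\sqrt{\nu/n}\}\bigr\},\qquad w=\min\{1/\nu,\,1/(32nz^2)\}.
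$$
The references assign the probabilities $1/2\pm z$ to the first label in all $2^\nu$ ways.

Within an interval of radius $\rho$, the log odds vary by at most $2\rho$, so the first probability varies by at most $\rho/2\le z$. At any input, the distances from the two possible truths to the output therefore sum to at least $z$. Two populations that differ at one input have sample laws at Kullback–Leibler divergence at most $64nwz^2/3\le2/3$. Their total variation distance is then at most $3^{-1/2}$.

Pairing populations at each input, as in Assouad's argument, gives an average error of at least $\nu wz(1-3^{-1/2})/2$. Finally, $\nu wz=\min\{z,\nu/(32nz)\}$ is at least a constant multiple of $\min\{1,R_n(\rho)\}$.

Let $\rho>1/2$. Take $k=\lceil2e^\rho\rceil\le M$, $\nu=\lfloor\log M/\log k\rfloor\ge\log M/(8\rho)$ and $w=1/\max\{\nu,2n\}$. The references are the $k^\nu$ deterministic labellings. Each input is absent from the sample with probability at least $1/2$. Its label is then uniform, so the expected distance there is at least $1-e^\rho/k\ge1/2$. The average error is at least $\nu w/4=\min\{1,\nu/(2n)\}/4$, which proves the claim. ∎

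*Proof of Theorem 4.1(iv).* Use the common construction with $M$ blocks of $m$ labels, and let $f_i$ be uniform outside block $i$. Under $\mu_i$, let $Q=(1-1/M)f_i+e_y/M$, where $y$ is uniform in block $i$. The mean is uniform, and $\operatorname{TV}(Q,f_i)=\delta_\rho(Q,f_i)=1/M$.

For $j\ne i$, consider block $j$ together with the label $y$. This event has probability $2/M$ under $Q$, and at most $e^\rho/m$ under every member of $\mathcal K_\rho(f_j)$. Every fixed candidate therefore has expected distance at least $(2-1/M)/M-e^\rho/m$. Let $m\to\infty$, compare with $1/M$, and let $M\to\infty$. ∎

### A.4 General Discrepancies

*Proof of Theorem 5.1.* Assume (7), and fix $\epsilon>0$. Boundedness and uniform continuity give a constant $\Lambda$ such that
$$
|\mathsf D'(q,\pi)-\mathsf D'(q,\pi')|\le\epsilon/2+\Lambda\operatorname{TV}(\pi,\pi').
$$
Fix $f$ and $\pi$, and put $F(q)=\mathsf D'(q,\pi)-c\,\mathsf D(q,f)-a$. For every finitely supported $Q$, inequality (7) gives
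$$
\min_{\varphi\in[0,1]^k}\mathbb E\bigl[F(Q)-\Lambda\langle Q-\pi,\varphi\rangle\bigr]=\mathbb EF(Q)-\Lambda\operatorname{TV}(\mathbb EQ,\pi)\le\epsilon/2 .
$$
The objective is affine in both $\varphi$ and the law of $Q$, and the cube is compact. By the minimax theorem, some $\varphi=\varphi(f,\pi)$ satisfies
$$
F(q)\le\epsilon/2+\Lambda\langle q-\pi,\varphi\rangle\qquad\text{for all }q.
$$
The set of such vectors has a closed graph in $(f,\pi)$, so its lexicographic minimum is measurable.

Run Algorithm 1 with the tests $\varphi(f_i(x),\pi)$ and $\eta=2\sqrt{\log M/n}$. By (11), the remainder is at most $\epsilon/2+2\Lambda\sqrt{\log M/n}$. This is at most $\epsilon$ when $n\ge16\Lambda^2\epsilon^{-2}\log M$.

Conversely, assume that $(c,a)$ is attainable. Fix $f$ and $Q$ on $k$ labels. Write $\bar q=\mathbb EQ$, and let $z_0$ be its smallest positive entry. On $\{1,\ldots,k\}^M$, put $P=\bar q^{\otimes M}$. Let $p^{[i]}$ denote this product with its $i$th factor replaced by $p$.

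In the common construction, take $f_i=f^{[i]}$ and let $\mu_i$ be the law of $Q^{[i]}$. Each $\mu_i$ has mean $P$. Data processing gives $\mathsf D(Q^{[i]},f^{[i]})\le\mathsf D(Q,f)$.

Fix any output $\pi$, and put $H=\{y:\pi_y>\sqrt M P_y\}$, so that $P(H)\le M^{-1/2}$. Let $T_i$ be the kernel that returns $y_i$ when $y\notin H$, and returns a draw from $\bar q$ otherwise. Since $Q^{[i]}\le P/z_0$,
$$
\operatorname{TV}(T_iQ^{[i]},Q)\le M^{-1/2}/z_0 .
$$
For each original label $z$,
$$
(T_i\pi)_z-\bar q_z=\sum_{y\notin H}\pi_y\bigl(\mathbf 1\{y_i=z\}-\bar q_z\bigr).
$$
As $i$ varies, the functions in brackets are orthogonal in $L^2(P)$ and have norm at most one. The restriction of $\pi$ to $H^c$ has a density with respect to $P$ whose squared norm is at most $\sqrt M$. Bessel's inequality gives $\sum_i((T_i\pi)_z-\bar q_z)^2\le\sqrt M$. Hence $\mathbb E\operatorname{TV}(T_I\pi,\bar q)\le kM^{-1/4}$.

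Data processing and uniform continuity now give
$$
\mathbb E\,\mathsf D'(Q^{[I]},\pi)\ge\mathbb E\,\mathsf D'(T_IQ^{[I]},T_I\pi)\ge\mathbb E\,\mathsf D'(Q,\bar q)-o(1)
$$
as $M\to\infty$, uniformly in $\pi$. Attainability therefore implies
$$
\mathbb E\,\mathsf D'(Q,\bar q)\le c\,\mathbb E\,\mathsf D(Q,f)+a+\epsilon+o(1).
$$
Letting $M\to\infty$ and $\epsilon\to0$ proves (7). ∎

*Proof of Corollary 5.2.* This $\mathsf D$ is an $f$-divergence, so it satisfies data processing. Hölder's inequality gives a modulus of continuity independent of $k$.

For $\bar q_y>0$, put $a_y=\mathbb E(Q_y/\bar q_y)^\alpha$, which is at most one by Jensen's inequality. Hölder's inequality gives
$$
1-\mathbb E\,\mathsf D(Q,f)=\sum_ya_y\bar q_y^\alpha f_y^{1-\alpha}
\le\Bigl(\sum_y\bar q_ya_y^{1/\alpha}\Bigr)^\alpha
\le\Bigl(\sum_y\bar q_ya_y\Bigr)^\alpha .
$$
The last expression equals $(1-\mathbb E\,\mathsf D(Q,\bar q))^\alpha$, which is at most $1-\alpha\,\mathbb E\,\mathsf D(Q,\bar q)$. Thus (7) holds with $c=1/\alpha$ and $a=0$.

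For the converse, take $f=e_0$ and $Q=(1-\zeta)e_0+\zeta e_Z$, where $Z$ is uniform on $m$ other labels. Then
$$
\mathsf D(Q,f)=1-(1-\zeta)^\alpha,\qquad \mathsf D(Q,\bar q)=\zeta(1-m^{\alpha-1}).
$$
The ratio of the second quantity to the first tends to $1/\alpha$ as $m\to\infty$ and $\zeta\to0$. ∎
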